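# Differentially Private Secure Multiplication with Erasures and Adversaries: A Strictly Better Trade-off from Jointly Generated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $\mathsf N$ nodes receives additively noised copies of two independent real inputs, with second moments at most $\eta$, and returns their product. Hu and Cadambe showed that $\mathsf N\ge\mathsf T+\mathsf E+2\mathsf A+1$ nodes give $\epsilon$-differential privacy against $\mathsf T$ colluders, tolerate $\mathsf E$ erasures and $\mathsf A$ adversaries, and approach the mean square error $\eta^2\sigma^4/(\eta+\sigma^2)^2$. Here $\sigma^2$ is the least variance of $\epsilon$-private noise. We show that if the noise for the two inputs may be generated jointly, the same nodes achieve a strictly smaller error for every $\epsilon$ and $\eta$, with privacy holding for the colluders' entire view. The gain is unbounded: at $\eta=\sigma^2$ and large $\epsilon$, the error falls from $\eta^2/4$ to $\Theta(\epsilon^{-2/3}e^{-4\epsilon/9})\eta^2$. We also prove a converse for linear estimation from $\mathsf T+1$ outputs under arbitrarily correlated additive noise. It is exact for $\mathsf T=1$. For every $\mathsf T$ it is tight within a factor of 70, and asymptotically exact as $\eta/\sigma^2\to\infty$.

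## I. Introduction

The BGW protocol [4] multiplies two secrets with perfect privacy against $\mathsf T$ colluders using $2\mathsf T+1$ nodes. Cadambe, Devulapalli, Jeong and Calmon [2] showed that $\mathsf T+1$ nodes suffice over the reals if one accepts differential privacy (DP) and an approximate product. Hu and Cadambe [1] obtained the same accuracy with a polynomial code that withstands erasures and adversaries. Their later work [3] treats more multiplicands and leaves the two-input trade-off unchanged.

These constructions draw the noise for one input independently of the noise for the other. The matching converse for linear decoders in [2] assumes this independence, as do [3] and the arXiv version of [1]. We let the scheme choose any joint law for the noise. The noise remains independent of the inputs, so it can be prepared in advance or derived from a seed shared by the two data owners. Each node still stores two numbers and multiplies them once.

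Without any additional node, this freedom strictly improves the trade-off of [1]. The new trade-off is governed by a two-dimensional noise design problem. We find the order of its value for all parameters, and show that the same value bounds every linear estimate from $\mathsf T+1$ outputs.

*Related works:* The three-layer noise structure comes from [2] and its polynomial form from [1]. The new ingredients of our scheme are a third layer that depends nonlinearly on both first-layer noises, and a first layer optimized for it. Correlated randomness for multiplication goes back to Beaver [6], whose protocol uses other shares and node operations. Evaluation points near zero were used in [7] to suppress high-degree terms. As in [1], errors are corrected by adapting the Berlekamp–Welch algorithm [8]; see [9] for related algebraic fitting of noisy data. The one-dimensional noise design problem was solved by Geng and Viswanath [5], whose proof, like our converse, reduces to symmetric decreasing densities.

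*Notations:* Sets are calligraphic, system parameters are sans-serif, and $[n]=\{1,\dots,n\}$. We write $f\asymp g$ if $f/g$ lies between two positive absolute constants. The norm of a polynomial is the Euclidean norm of its coefficients. Throughout, $\beta=e^{-\epsilon}$.

## II. System Model and Main Results

### A. System Model

Fix $\epsilon,\eta>0$ and integers $\mathsf T\ge1$ and $\mathsf E,\mathsf A\ge0$. The inputs $A,B\in\mathbb R$ are independent, with $\mathbb E[A^2],\mathbb E[B^2]\le\eta$. Node $i\in[\mathsf N]$ stores
$$\tilde A_i=a_iA+\tilde R_i,\qquad \tilde B_i=b_iB+\tilde S_i,$$
and outputs $\tilde C_i=\tilde A_i\tilde B_i$. A coding scheme consists of the constants $a_i,b_i$, the joint law of the noise $\{\tilde R_i,\tilde S_i\}_{i=1}^{\mathsf N}$, and a decoder. The noise is independent of $(A,B)$.

Up to $\mathsf E$ outputs are erased, and up to $\mathsf A$ others are replaced by arbitrary values. These faults may depend on all inputs and all noise.

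**Definition 1 (Mean square error).** $\mathtt{MSE}$ is the supremum of $\mathbb E[(\tilde C-AB)^2]$ over admissible input laws and faults, where $\tilde C$ is the decoder's output.

With correlated noise, the shares of $B$ can carry information about the noise that protects $A$. We therefore impose privacy on both kinds of shares together.

**Definition 2 (Joint $\mathsf T$-node $\epsilon$-DP).** For every set $\mathcal T$ of $\mathsf T$ nodes, changing either input by at most 1 changes the probability of any event determined by $(\tilde A_i,\tilde B_i)_{i\in\mathcal T}$ by a factor of at most $e^\epsilon$.

This implies the privacy condition of [1], which treats the two kinds of shares separately. For independent noise the two conditions are equivalent.

**Definition 3 (Accuracy signal-to-noise ratio).** Let $A,B$ have mean zero and variance $\eta$. For $\mathcal S\subseteq[\mathsf N]$, put $\mathtt{SNR}_a(\mathcal S)=\eta^2/v(\mathcal S)$, where
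$$v(\mathcal S)=\inf\Big\{\mathbb E\Big[\Big(\sum_{i\in\mathcal S}w_i\tilde C_i-AB\Big)^2\Big]:\ \sum_{i\in\mathcal S}w_ia_ib_i=1\Big\}$$
and $\inf\emptyset=\infty$.

The error in this definition is uncorrelated with $AB$. Optimizing a scalar multiple of the estimate shows that the least error of a linear estimate from $\mathcal S$ is $\eta^2/(1+\mathtt{SNR}_a(\mathcal S))$.

### B. Main Results

Let $\sigma^2$ be the least variance of a real noise whose addition is $\epsilon$-DP for changes of size at most 1. By [5], it is attained by a symmetric staircase density, and
$$\sigma^2=\frac{2^{-2/3}\beta^{2/3}(1+\beta)^{2/3}+\beta}{(1-\beta)^2}.$$
(The expression printed in [1] is larger; we compare against the true minimum.) We use only that $\sigma^2\le2/\epsilon^2$, that $\sigma^2\sim2/\epsilon^2$ as $\epsilon\to0$, and that $\sigma^2\asymp\beta^{2/3}$ for $\epsilon\ge1$.

Let $\mathcal P_\epsilon$ be the set of probability laws $P$ on $\mathbb R^2$ such that $P(\mathcal B+\mathbf d)\ge\beta P(\mathcal B)$ for all Borel $\mathcal B$ and all $\mathbf d=(d,0)$ or $(0,d)$ with $|d|\le1$. Define
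$$\ell(r,s)=\frac{\eta\,r^2s^2}{\eta+r^2+s^2},\qquad V^*=\inf_{P\in\mathcal P_\epsilon}\mathbb E_P[\ell(R,S)],\qquad V_{\rm ind}=\ell(\sigma,\sigma).\tag{1}$$
In this notation, the error and the accuracy SNR approached in [1] are
$$\frac{\eta^2V_{\rm ind}}{\eta^2+V_{\rm ind}}=\frac{\eta^2\sigma^4}{(\eta+\sigma^2)^2},\qquad \frac{\eta^2}{V_{\rm ind}}=\frac{\eta^2}{\sigma^4}+\frac{2\eta}{\sigma^2}.\tag{2}$$
Our first theorem replaces $V_{\rm ind}$ by $V^*$.

**Theorem 1.** Let $\mathsf N\ge\mathsf T+\mathsf E+2\mathsf A+1$ and $\delta>0$. There is a scheme with jointly generated noise that satisfies joint $\mathsf T$-node $\epsilon$-DP and, against $\mathsf E$ erasures and $\mathsf A$ adversaries, has
$$\mathtt{MSE}\le\frac{\eta^2V^*}{\eta^2+V^*}+\delta.\tag{3}$$
It also has $\mathtt{SNR}_a(\mathcal S)\ge\eta^2/V^*-\delta$ for every set $\mathcal S$ of $\mathsf T+1$ nodes.

*Proof:* See Sections III–V.

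**Theorem 2.** Put $\theta=1$ if $\mathsf T=1$, and
$$\theta=\max\Big\{\frac1{70},\ 1-20\Big(\frac{\sigma^2}{\eta}\Big)^{1/8}\Big\}\quad\text{if }\mathsf T\ge2.$$
In every scheme with joint $\mathsf T$-node $\epsilon$-DP, every set $\mathcal S$ of $\mathsf T+1$ nodes has $\mathtt{SNR}_a(\mathcal S)\le\eta^2/(\theta V^*)$. Hence, for zero-mean inputs of variance $\eta$, every linear estimate from $\mathcal S$ has error at least $\theta\,\eta^2V^*/(\eta^2+V^*)$.

*Proof:* See Section VI.

**Theorem 3.** The quantity $V^*$ has the following properties.

(a) For all $\epsilon,\eta>0$, we have $0<V^*<V_{\rm ind}$.

(b) For fixed $\eta$ and $\epsilon\to0$, we have $V_{\rm ind}/V^*\to4/(3\pi-8)=2.807\ldots$

(c) If $\epsilon\ge1$ and $\eta\le1$, then
$$V^*\asymp\left(\frac{\eta\,e^{-2\epsilon}}{\ln(e/\eta)+e^{-\epsilon/3}/\sqrt\eta}\right)^{2/3}.$$
For all other $(\epsilon,\eta)$, we have $V^*\asymp V_{\rm ind}$.

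*Proof:* See Section VII.

**Remark 1.** By (a), Theorem 1 improves both quantities in (2) at every parameter value. By (b), it multiplies the accuracy SNR by about 2.8 at high privacy. By (c), for $\epsilon\ge1$ and $\sigma^2\le\eta\le1$, the ratio of the new error to the old is of order $(\eta/\ln(e/\eta))^{2/3}$. At $\eta=\sigma^2$ this is of order $\epsilon^{-2/3}e^{-4\epsilon/9}$.

**Remark 2.** For $\mathsf A=0$ and $\mathsf N=\mathsf T+\mathsf E+1$, Theorem 2 covers every decoder that is linear for each erasure pattern. For $\mathsf A>0$ and $\mathsf N=\mathsf T+\mathsf E+2\mathsf A+1$, it covers linear estimation from any fixed set of $\mathsf N-\mathsf E-2\mathsf A$ correct outputs, the number retained in [1]. We claim no optimality for nonlinear decoders or for larger $\mathsf N$.

## III. Proposed Coding Schemes

### A. Illustrative Example

Take $\mathsf N=5$ and $\mathsf T=2$. For $0<\tau\ll\kappa\ll1$, node $i$ receives
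$$\tilde A_i=A+R+\kappa(R_0+\tau iR_1)+\tau^2i^2F,\qquad \tilde B_i=B+S+\kappa(S_0+\tau iS_1)+\tau^2i^2G.$$
The first layer $(R,S)$ provides DP. The second layer, of size $\kappa$, hides the third layer $(F,G)$ from any two nodes.

Up to $O(\tau^3)$, the five outputs are values of a quadratic in $i$, so two erasures or one error can be corrected. Add the constant coefficient of this quadratic to $\tau^{-2}$ times its leading coefficient. Up to $O(\kappa)$, the result is
$$(A+R)(B+S)+(A+R)G+(B+S)F=AB+BX+AY+Z,\tag{4}$$
where $X=R+F$, $Y=S+G$ and $Z=XS+YR-RS$.

Given the noise, the error has power $\eta(X^2+Y^2)+Z^2$. The only constraint on the three error coefficients is $XS+YR-Z=RS$. In [1], $F$ is a fixed multiple of $R$ and $G$ of $S$, so $RS$ is split among the three terms in fixed proportions. The best split depends on both noises. For instance, when $|S|$ is much larger than $|R|$ and $\sqrt\eta$, it is cheapest to take $X\approx R$.

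Minimizing for each $(R,S)$ gives
$$X=\frac{RS^2}{\eta+R^2+S^2},\qquad Y=\frac{R^2S}{\eta+R^2+S^2},\qquad Z=\frac{-\eta RS}{\eta+R^2+S^2},\tag{5}$$
for which
$$\eta(X^2+Y^2)+Z^2=\ell(R,S).\tag{6}$$

### B. General Scheme

We first choose a convenient law for $(R,S)$.

**Lemma 1.** (i) Every law in $\mathcal P_\epsilon$ has a density $p$ such that, at every point,
$$p(r+d,s)\ge\beta p(r,s),\qquad p(r,s+d)\ge\beta p(r,s)\qquad(|d|\le1).\tag{7}$$
(ii) The infimum $V^*$ is approached by laws that have all moments finite, are invariant under a sign change of either coordinate, and lie in $\mathcal P_{\epsilon'}$ for some $\epsilon'<\epsilon$.

*Proof:* (i) If $\mathcal B$ is Lebesgue null, Fubini's theorem gives a translate of $\mathcal B$ with probability zero. Finitely many coordinate shifts then give $P(\mathcal B)=0$, so $P$ has a density. Take $p(r,s)$ to be the upper limit of its averages over shrinking squares centered at $(r,s)$. This version satisfies (7).

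(ii) The function $p_M=\min\{p,Me^{-\epsilon(|r|+|s|)}\}$ satisfies (7) and increases to $p$ as $M\to\infty$. For $t<1$, its power $p_M^t$ satisfies (7) with $t\epsilon$ in place of $\epsilon$. Normalize it, let $t\uparrow1$, and then let $M\to\infty$. By dominated and monotone convergence, the mean of $\ell$ tends to $\mathbb E_P[\ell]$. Averaging over the four sign changes preserves both this mean and the privacy inequalities. ∎

Draw $(R,S)$ from a law as in (ii), with $V=\mathbb E[\ell(R,S)]$ close to $V^*$. Define $X,Y,Z$ by (5), and put $F=X-R$ and $G=Y-S$. As functions of $(R,S,\sqrt\eta)$, both $F$ and $G$ are homogeneous of degree one and smooth away from the origin. They are therefore Lipschitz in $(R,S)$, with an absolute constant $L$.

Let $R_t,S_t$, for $0\le t<\mathsf T$, have density $e^{-|x|}/2$ and be independent of each other and of $(R,S)$. For $\kappa,\tau\in(0,1)$, define
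$$p_A(z)=A+R+\kappa\sum_{t=0}^{\mathsf T-1}R_tz^t+Fz^{\mathsf T},\qquad p_B(z)=B+S+\kappa\sum_{t=0}^{\mathsf T-1}S_tz^t+Gz^{\mathsf T}.\tag{8}$$
Node $i$ stores $p_A(\tau i)$ and $p_B(\tau i)$. Thus $a_i=b_i=1$, and the noise is additive with mean zero.

### C. Accuracy Analysis

Write $p_A(z)p_B(z)=\sum_{j=0}^{2\mathsf T}\gamma_jz^j$. The coefficients $\gamma_j$ are square integrable and do not depend on $\tau$. By (4),
$$\gamma_0+\gamma_{\mathsf T}\longrightarrow AB+BX+AY+Z\quad\text{in }L^2\text{ as }\kappa\to0.\tag{9}$$

The variables $1,X,Y,Z$ have four different parities under the sign changes of $R$ and $S$, so they are orthogonal. Put $\omega=\eta^2/(\eta^2+V)$. By (6),
$$\mathbb E\big[(\omega(AB+BX+AY+Z)-AB)^2\big]\le(1-\omega)^2\eta^2+\omega^2V=\frac{\eta^2V}{\eta^2+V}.\tag{10}$$
It remains to recover $\gamma_0+\gamma_{\mathsf T}$ despite faults, and to verify privacy.

## IV. Error Correction Methods

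The decoder keeps any $\mathsf T+2\mathsf A+1$ received values $y_i$, $i\in\mathcal I$. It solves two least-squares problems, breaking ties by least norm.

1. Find a monic polynomial $E$ of degree $\mathsf A$ and a polynomial $H$ of degree at most $\mathsf T+\mathsf A$ that minimize $\sum_{i\in\mathcal I}(y_iE(i)-H(i))^2$.
2. Find a polynomial $\hat P(x)=\sum_{j=0}^{\mathsf T}\hat P_jx^j$ that minimizes $\|\hat PE-H\|$.

It outputs $\tilde C=\omega(\hat P_0+\tau^{-\mathsf T}\hat P_{\mathsf T})$.

**Lemma 2.** Suppose $\deg P\le\mathsf T$ and $|y_i-P(i)|\le\xi$ for all but at most $\mathsf A$ indices $i\in\mathcal I$. Then $\|\hat P-P\|=O(\xi)$, with a constant that depends only on $\mathsf N$.

*Proof:* All implied constants depend only on $\mathsf N$. Choose a monic $E_0$ of degree $\mathsf A$ whose roots lie in $\mathcal I$ and include the exceptional indices. The pair $(E_0,PE_0)$ has residuals $O(\xi)$ in Step 1, so $(E,H)$ does too.

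Since $\|E\|\ge1$, every unexceptional index satisfies
$$|P(i)E(i)-H(i)|\le\xi|E(i)|+O(\xi)=O(\xi\|E\|).$$
There are at least $\mathsf T+\mathsf A+1$ such indices, so interpolation gives $\|PE-H\|=O(\xi\|E\|)$. Step 2 and the triangle inequality then give $\|(\hat P-P)E\|=O(\xi\|E\|)$.

By compactness, $\|fg\|$ is bounded away from zero over unit-norm polynomials $f,g$ of degree at most $\mathsf N$. Dividing by $\|E\|$ proves the claim. ∎

Apply the lemma to $P(x)=\sum_{j\le\mathsf T}\gamma_j\tau^jx^j$ with $\xi=\tau^{\mathsf T+1}\mathsf N^{2\mathsf T}\sum_j|\gamma_j|$. For every realization and every admissible fault,
$$\big|\hat P_0+\tau^{-\mathsf T}\hat P_{\mathsf T}-\gamma_0-\gamma_{\mathsf T}\big|=O\Big(\tau\sum_j|\gamma_j|\Big).\tag{11}$$
Choose $V$ close to $V^*$, then $\kappa$ small, and then $\tau$ small. Equations (9)–(11) give (3).

With $\mathsf A=0$ and $\mathcal I=\mathcal S$, the decoder is ordinary interpolation. Then $\hat P_0+\tau^{-\mathsf T}\hat P_{\mathsf T}$ is a linear combination of the outputs with weights summing to one. By (6), (9) and (11), its error power approaches $V$. This gives the bound on $\mathtt{SNR}_a(\mathcal S)$.

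## V. Differential Privacy Analysis

Fix a coalition $\mathcal T$ of size $\mathsf T$, and write
$$\prod_{i\in\mathcal T}(z-\tau i)=z^{\mathsf T}-\sum_{t<\mathsf T}\pi_tz^t.$$
Then $\pi_t=O(\tau)$, uniformly in $\mathcal T$. At the coalition's evaluation points, $z^{\mathsf T}=\sum_t\pi_tz^t$. By (8), its entire view is therefore a function of
$$A+R,\qquad B+S,\qquad(\kappa R_t+\pi_tF)_{t<\mathsf T},\qquad(\kappa S_t+\pi_tG)_{t<\mathsf T}.$$

For inputs $(a,b)$, the density of this vector at $(u,u',\mathbf x,\mathbf y)$ is
$$p(u-a,u'-b)\prod_{t<\mathsf T}\frac1{4\kappa^2}\exp\Big(-\frac{|x_t-\pi_tF|+|y_t-\pi_tG|}{\kappa}\Big),$$
with $F$ and $G$ evaluated at $(u-a,u'-b)$.

Change $a$ or $b$ by at most 1. The first factor changes by a factor of at most $e^{\epsilon'}$, and each of $F,G$ changes by at most $L$. The logarithm of the density thus changes by at most
$$\epsilon'+\frac{2L}\kappa\sum_t|\pi_t|=\epsilon'+O(\tau/\kappa).$$
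Since $\epsilon'<\epsilon$ and $\tau$ is chosen last, this is at most $\epsilon$ for small $\tau$. Theorem 1 follows. ∎

## VI. Converse

### A. Reduction to One Identity

Let $|\mathcal S|=\mathsf T+1$ and $\sum_{i\in\mathcal S}w_ia_ib_i=1$. Write
$$\sum_{i\in\mathcal S}w_i\tilde C_i=AB+BX+AY+Z,\qquad Q=\eta(X^2+Y^2)+Z^2,$$
where $X,Y,Z$ now denote the noise coefficients of this estimate. Its error power is $\mathbb E[Q]$. We must show $\mathbb E[Q]\ge\theta V^*$.

Since $|\mathcal S|\ge2$, some $j\in\mathcal S$ has $w_ja_jb_j\le1/2$. Put $\mathcal T=\mathcal S\setminus\{j\}$ and $W=1-w_ja_jb_j\ge1/2$, and define
$$R=\frac1W\sum_{i\in\mathcal T}w_ib_i\tilde R_i,\qquad S=\frac1W\sum_{i\in\mathcal T}w_ia_i\tilde S_i,\qquad C_0=\sum_{i\in\mathcal T}w_i\tilde R_i\tilde S_i-WRS.$$
The coalition $\mathcal T$ can compute $A+R$ and $B+S$ linearly from its shares. It can also compute
$$C_0=\sum_{i\in\mathcal T}w_i\tilde C_i-W(A+R)(B+S).$$

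Joint DP therefore implies that the conditional law of $(R,S)$ given $C_0$ lies in $\mathcal P_\epsilon$ almost surely. Indeed, the required inequalities hold almost surely for all dyadic squares and rational shifts simultaneously. They extend to open sets by countable additivity, to real shifts by Fatou's lemma, and to Borel sets by outer regularity.

The contribution of node $j$ is
$$X-WR=w_jb_j\tilde R_j,\qquad Y-WS=w_ja_j\tilde S_j,\qquad Z-WRS-C_0=w_j\tilde R_j\tilde S_j.$$
Hence $(X-WR)(Y-WS)=(1-W)(Z-WRS-C_0)$. With $\nu=(1-W)/W\in(-1,1]$ and $c=-\nu C_0$, this rearranges to
$$(R-X)(S-Y)=c+\nu(Z-XY).\tag{12}$$

From now on we condition on $C_0$. Thus $c$ is a constant and the law of $(R,S)$ lies in $\mathcal P_\epsilon$. Let $v$ be the conditional mean of $Q$. It suffices to prove $v\ge\theta V^*$.

### B. A Pointwise Bound and the Case $\mathsf T=1$

Put $D=1+(R^2+S^2)/\eta$, so that $\ell(R,S)=R^2S^2/D$.

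**Lemma 3.** Any real numbers satisfying (12) with $|\nu|\le1$ also satisfy
$$|RS|\le\sqrt{QD}+|c|,\tag{13}$$
$$|c|\le|RS|+\sqrt{QD}+Q/\eta,\tag{14}$$
$$\ell\Big(R,S-\frac cR\Big)\le\Big(1+\frac{|c|}{|R|\sqrt{\eta+R^2}}\Big)^2Q\qquad(R\ne0).\tag{15}$$

*Proof:* Expanding (12) gives
$$RS=XS+YR-(1+\nu)XY+\nu Z+c.\tag{16}$$
Cauchy–Schwarz gives $|XS|+|YR|+|Z|\le\sqrt{QD}$. Together with $2|XY|\le Q/\eta$, this proves (14).

For (13), we may change the signs of $(R,X,Z,c)$ or of $(S,Y,Z,c)$, so assume $R,S\ge0$. If $XY\ge0$, drop the nonpositive term $-(1+\nu)XY$ from (16) and apply Cauchy–Schwarz. Otherwise, by symmetry, assume $X>0>Y$.

- If $X\ge R$, then $Q\ge\eta R^2\ge\ell(R,S)$, which gives (13).
- If $X<R$, then $YR-(1+\nu)XY=|Y|((1+\nu)X-R)\le|Y|R$. Again (16) and Cauchy–Schwarz give (13).

For (15), put $S'=S-c/R$. Then $(R-X)(S'-Y)=Xc/R+\nu(Z-XY)$, which has the form (12). Applying (13) to it yields
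$$\sqrt{\ell(R,S')}\le\sqrt Q+\frac{\sqrt\eta\,|X|\,|c|}{|R|\sqrt{\eta+R^2+S'^2}}.$$
Now use $\sqrt\eta|X|\le\sqrt Q$. ∎

If $c=0$, then (13) says $Q\ge\ell(R,S)$, so $v\ge V^*$. When $\mathsf T=1$, the set $\mathcal T$ has one element and $C_0=0$ identically. This proves Theorem 2 for $\mathsf T=1$. Below we assume $c\ne0$.

### C. The Factor 70

The shear in (15) need not preserve $\mathcal P_\epsilon$. We handle it by symmetric decreasing rearrangement [11, Ch. 3], followed by a reflection.

**Lemma 4.** If the law of $(R,S)$ lies in $\mathcal P_\epsilon$, $\varphi$ is measurable and $r_0\ge0$, then
$$\mathbb E\big[\ell(R,S-\varphi(R))\,\mathbf 1_{\{|R|\ge r_0\}}\big]\ge\mathbb P(|R|\ge r_0)\,V^*.$$

*Proof:* Take a density $p$ satisfying (7). Let $m_r(t)$ be the Lebesgue measure of $\{s:p(r,s)>t\}$. The symmetric decreasing rearrangement of $p$ in $s$ is
$$p^*(r,s)=\sup\{t>0:m_r(t)>2|s|\}.$$

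By (7), $m_{r+d}(\beta t)\ge m_r(t)$ for $|d|\le1$. Also, $\{p(r,\cdot)>\beta t\}$ contains $\{p(r,\cdot)>t\}+[-1,1]$, so $m_r(\beta t)\ge m_r(t)+2$ whenever $m_r(t)>0$. These two inequalities show that $p^*$ satisfies (7).

For each $r$, the functions $p(r,\cdot)$ and $p^*(r,\cdot)$ have equal total mass. The mass of $p(r,\cdot)$ on any interval is at most that of $p^*(r,\cdot)$ on the centered interval of the same length. Since $\ell$ is nondecreasing in $|s|$,
$$\int\ell(r,s-\varphi(r))\,p(r,s)\,ds\ge\int\ell(r,s)\,p^*(r,s)\,ds.$$

The function $p^*(r_0+|r|,s)$ also satisfies (7), and has total mass $2\mathbb P(R\ge r_0)$. By the definition of $V^*$ and the monotonicity of $\ell$ in $|r|$,
$$2\mathbb P(R\ge r_0)V^*\le\iint\ell(r,s)\,p^*(r_0+|r|,s)\,dr\,ds\le2\iint_{r\ge r_0}\ell\,p^*.$$
Add the corresponding inequality for $R\le-r_0$. ∎

Define
$$p_1=\mathbb P(R^2\ge|c|/2),\qquad p_2=\mathbb P(S^2\ge|c|/2),\qquad p_0=\mathbb P(R^2<|c|/2,\ S^2<|c|/2).$$
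When $R^2\ge|c|/2$, the factor in (15) is at most 9. Lemma 4 gives $p_1V^*\le9v$. By symmetry, $p_2V^*\le9v$.

Put $m=\min\{c^2,\eta|c|\}$. On the event defining $p_0$, we have $|RS|<|c|/2$ and $D<1+|c|/\eta$. If $Q\le m/12$ there, then (14) would give
$$|c|\le\Big(\frac12+\frac1{\sqrt6}+\frac1{12}\Big)|c|<|c|.$$
Hence $Q>m/12$ on that event, and
$$p_0m\le12v.\tag{17}$$

If $|RS|\ge2|c|$, then (13) gives $\ell(R,S)\le4Q$. Otherwise $\ell(R,S)\le\min\{R^2S^2,\eta|RS|/2\}\le4m$. Thus $V^*\le4v+4m$, and (17) gives $p_0V^*\le52v$. Adding the three bounds,
$$V^*\le(p_0+p_1+p_2)V^*\le70v.$$

### D. Asymptotic Tightness

Let $\rho=(\sigma^2/\eta)^{1/8}$. We prove $v\ge(1-20\rho)V^*$, and may assume $\rho<1/20$ and $v\le V^*$. By Theorem 3(a), whose proof does not use this section, $0<V^*\le\sigma^4$.

*1) A tail bound.* Given $R=r\ne0$, the variable $S'=S-c/r$ has a one-dimensional $\epsilon$-DP density. Pairing it with an independent staircase noise of variance $\sigma^2$ gives a law in $\mathcal P_\epsilon$. Since $\ell$ is concave in the square of its first argument,
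$$V^*\le\mathbb E[\ell(\sigma,S')\mid R=r]\le\sigma^2\Big(\frac1{r^2}+\frac1\eta\Big)\mathbb E[\ell(r,S')\mid R=r].$$
The second inequality holds pointwise by (1). Integrate over $|r|\ge\lambda$, and use (15) and $v\le V^*$. Treating $S$ in the same way, we obtain
$$\mathbb P(|R|\ge\lambda),\ \mathbb P(|S|\ge\lambda)\le9\sigma^2\Big(\frac1{\lambda^2}+\frac1\eta\Big)\qquad\text{for }\lambda\ge\sqrt{|c|/2}.\tag{18}$$

*2) The constant $c$ is small.* Note that $\eta\ge100\sigma^2$. If $|c|>200\sigma^2$, then (18) gives $p_1,p_2\le0.18$, so $p_0\ge0.64$. Also $m\ge20000\sigma^4$. Then (17) contradicts $v\le\sigma^4$. Hence $|c|\le200\sigma^2=200\rho^8\eta$.

*3) Three regions.* Put $\lambda=\rho^2\sqrt\eta$ and $r_0=|c|/(\rho\sqrt\eta)$. Step 2 gives $r_0\le\lambda$ and $\lambda^2\ge|c|/2$.

- On $\mathcal G_1=\{|R|\ge r_0\}$, (15) gives $\ell(R,S-c/R)\le(1+\rho)^2Q$.
- On $\mathcal G_2=\{|R|<r_0,\ |S|<\lambda\}$, we have $|RS|\le\rho|c|$ and $D\le2$. If $Q<c^2/4$, then (14) would give $1\le\rho+2^{-1/2}+50\rho^8$, which is false. So $Q\ge c^2/4\ge\ell(R,S)$.
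- On $\mathcal G_3=\{|R|<r_0,\ |S|\ge\lambda\}$, we have $\ell(R,S)\le\eta r_0^2=c^2/\rho^2$. By (18), $\mathbb P(\mathcal G_3)\le18\rho^4$.

Suppose first that $c^2\ge V^*/\rho$. Then $\mathbb P(\mathcal G_2)\le4v/c^2\le4\rho$, so $\mathbb P(\mathcal G_1)\ge1-18\rho$. Lemma 4 gives $(1+\rho)^2v\ge(1-18\rho)V^*$.

Suppose instead that $c^2<V^*/\rho$. Apply Lemma 4 with threshold zero, taking $\varphi(r)=c/r$ for $|r|\ge r_0$ and $\varphi(r)=0$ otherwise. This gives
$$V^*\le(1+\rho)^2v+18\rho^2c^2\le(1+\rho)^2v+18\rho V^*.$$

In both cases $v\ge(1-18\rho)(1+\rho)^{-2}V^*\ge(1-20\rho)V^*$. Averaging over $C_0$ completes the proof of Theorem 2. ∎

## VII. Evaluation of the Trade-off

### A. Strict Improvement

Take $R,S$ to be independent staircase noises of variance $\sigma^2$. The function $\eta xy/(\eta+x+y)$ is strictly concave in each positive variable, and $R^2,S^2$ are not constant. Two applications of Jensen's inequality give
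$$V^*\le\mathbb E[\ell(R,S)]<\ell(\sigma,\sigma)=V_{\rm ind}.$$

For any law in $\mathcal P_\epsilon$, shifting the four quadrants outward gives
$$\mathbb P(|R|\ge j,\ |S|\ge k)\ge\beta^{j+k}\qquad(j,k=0,1,2,\dots).\tag{19}$$
In particular, $V^*\ge\beta^2\ell(1,1)>0$. This proves Theorem 3(a).

### B. High Privacy

Let $\xi_1,\xi_2$ be independent exponential variables of mean one. The expansion
$$\ell(r,s)=\eta^2\sum_{k\ge1}\Big(\frac{r^2}{\eta+r^2}\Big)^k\Big(\frac{s^2}{\eta+s^2}\Big)^k$$
shows that $\ell$ is a nonnegative mixture of indicators of sets $\{|r|\ge x,\ |s|\ge y\}$. The right side of (19) is the joint tail of $(\lfloor\xi_1/\epsilon\rfloor,\lfloor\xi_2/\epsilon\rfloor)$. Using independent Laplace noises for the upper bound, we get
$$\mathbb E\big[\ell(\lfloor\xi_1/\epsilon\rfloor,\lfloor\xi_2/\epsilon\rfloor)\big]\le V^*\le\mathbb E\big[\ell(\xi_1/\epsilon,\xi_2/\epsilon)\big].$$

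By dominated convergence,
$$\frac{\epsilon^2V^*}\eta\to\mathbb E\Big[\frac{\xi_1^2\xi_2^2}{\xi_1^2+\xi_2^2}\Big]=6\int_0^1\frac{t^2(1-t)^2}{t^2+(1-t)^2}\,dt=\frac{3\pi}4-2.$$
Here $\xi_1/(\xi_1+\xi_2)$ is uniform and independent of $\xi_1+\xi_2$, whose second moment is 6. Since $\epsilon^2V_{\rm ind}/\eta\to1$, Theorem 3(b) follows.

### C. The Order of $V^*$

First let $\epsilon\ge1$ and $\eta\le1$. Put
$$\lambda=\beta^{1/3},\qquad\Lambda=\ln(e/\eta)+\lambda/\sqrt\eta,\qquad u=(\eta\beta^2/\Lambda)^{1/3}.$$
We must show $V^*\asymp u^2$. Since $\Lambda\ge\max\{1,\lambda/\sqrt\eta\}$, we have $u\le\lambda^2$ and $u\le\lambda\sqrt\eta$.

Let $M(r,s)=\min\{r^2s^2,\eta r^2,\eta s^2\}$, so that $M/3\le\ell\le M$. Define
$$\Omega=\{(r,s)\in[-\lambda,\lambda]^2:M(r,s)\le u^2\}.$$
This set is the union of a hyperbolic region of area $4u(1+\ln(\lambda^2/u))$ and two strips of area $4\lambda u/\sqrt\eta$ each. Since $\lambda^2/u=(\Lambda/\eta)^{1/3}$, its area satisfies
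$$|\Omega|\asymp u\Lambda=\eta\beta^2/u^2.\tag{20}$$

*1) Upper bound.* Let $n(r,s)$ be the least number of moves from $(r,s)$ to $\Omega$, where a move changes one coordinate by at most 1. As in the exponential mechanism [10], the density proportional to $\beta^{n(r,s)}$ satisfies (7).

The set $\{n=1\}$ has area at most $16\lambda$, and $\ell\le\eta\lambda^2$ on it. The set $\{n=k\}$ lies in $[-k-1,k+1]^2$. Therefore
$$V^*\le u^2+\frac1{|\Omega|}\Big(16\eta\beta\lambda^3+\sum_{k\ge2}4\eta(k+1)^4\beta^k\Big)=u^2+O\Big(\frac{\eta\beta^2}{|\Omega|}\Big)=O(u^2).$$

*2) Lower bound.* Take any density $p$ satisfying (7), and let $V=\mathbb E[\ell(R,S)]$. We bound the probabilities of three regions that cover the plane.

Every axis-parallel square of side 2 contains area at least 1 on which $|r|,|s|\ge1/2$, and hence $\ell\ge\eta/48$. By (7), the density throughout the square is at least $\beta^2$ times its value at the center. Thus $p\le48V/(\eta\beta^2)$ everywhere, and (20) gives $\mathbb P(\Omega)=O(V/u^2)$.

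On $[-\lambda,\lambda]^2\setminus\Omega$ we have $\ell\ge u^2/3$. This region has probability at most $3V/u^2$.

Finally, fix $|r|\ge\lambda$ and put $h=\mathbb E[\ell(\lambda,S)\mid R=r]$. Since $\ell(\lambda,s)\ge\eta\lambda^2/12$ for $|s|\ge1/2$, the same argument in one dimension bounds the conditional density of $S$ by $12h/(\beta\eta\lambda^2)$. The set $\{s:M(\lambda,s)<u^2\}$ has length
$$\frac{2u}{\min\{\lambda,\sqrt\eta\}}\le\frac{2u\Lambda}\lambda,$$
so its conditional probability is at most $24h/u^2$. Its complement has conditional probability at most $3h/u^2$. Hence $h\ge u^2/27$. As $\ell(r,s)\ge\ell(\lambda,s)$, it follows that $\mathbb P(|R|\ge\lambda)\le27V/u^2$, and likewise for $S$.

Adding these probabilities gives $1=O(V/u^2)$, as required.

*3) The remaining parameters.* If $\epsilon\le1$, apply (19) with $j=k=\lceil1/\epsilon\rceil$. Since $\sigma^2\le2k^2$, this gives
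$$V^*\ge e^{-4}\ell(k,k)\ge e^{-4}V_{\rm ind}/4.$$
If $\epsilon,\eta\ge1$, note that $V^*$ is nondecreasing in $\eta$. Its value at $\eta=1$ is of order $\beta^{4/3}\asymp\sigma^4\ge V_{\rm ind}$. In both cases, part (a) supplies the matching upper bound. This proves Theorem 3(c). ∎

## VIII. Conclusion

With $\mathsf T+\mathsf E+2\mathsf A+1$ nodes, jointly generated additive noise gives a strictly better privacy–accuracy trade-off than that of [1], and the gain in mean square error is unbounded. For linear estimation from $\mathsf T+1$ outputs, the new trade-off is optimal when $\mathsf T=1$. For every $\mathsf T$ it is optimal within a factor of 70, and asymptotically optimal as $\eta/\sigma^2\to\infty$. Whether Theorem 2 holds with $\theta=1$ for all $\mathsf T$ remains open.
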